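# Single-Path Results for Structure-Based Causality

Claude

*Autonomous unpublished manuscript*

**Abstract.** Eiter and Lukasiewicz showed that a weak cause can always be cut down to one variable. We ask how far the *process* between cause and effect can be cut down, in recursive causal models with finite domains. In every context, the total effect of $X$ on $Y$ is a signed sum of effects of ordinary interventions, each of which fixes all variables off one directed path. The net multiplicities of the paths are Möbius coefficients of the causal graph. Nevertheless, there is a model with a nonzero total effect in which only paths of coefficient zero show any effect. When variables on the path may be fixed too, we determine the worst-case number of terms exactly: it is $3^{n/2}$ for an even number $n$ of mediators. We characterize the graphs on which freeing variables along one path always suffices to exhibit the sign of an effect, a weak cause, or, under independent errors, a nonzero average effect. For bounded in-degree and domain size, we decide causal irrelevance to $t$ variables in models of depth $h$ in time $2^{O(h+t)}$ times a polynomial, which is optimal under the Exponential Time Hypothesis. In contrast, deciding cause and weak cause remains NP-complete at logarithmic depth.

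**Keywords:** Causal model, causal irrelevance, weak cause, path analysis, Möbius function, complexity.

## 1 Introduction

Several notions of causality in Pearl's structural models have a common form: some variables are held fixed, a variable $X$ is changed, and a variable $Y$ is watched. The variables left free form the process that carries the change. Woodward [16] and Hitchcock [10] take this process to be one directed path. Galles and Pearl [8] and Halpern and Pearl [9] allow any set of variables.

In their complexity analysis of the latter notions, Eiter and Lukasiewicz [6] proved a Splitting Theorem: whenever a weak cause is divided into two parts, one part is again a weak cause. It is natural to ask what happens when the process is divided instead. The following example shows that something can be lost.

**Example 1.1 (operators)** A supervisor may order a shutdown ($X$). Two operators turn their keys exactly when ordered, so $A=B=X$. After an order, the shutdown $Y$ needs both keys. Without an order, either key triggers it as an emergency measure. The order thus has total effect $+1$ on $Y$. If exactly one operator is held fixed, at either value, the order has no effect. If both are held fixed, its effect is $0$ or $-1$. So the effect is visible along one path, namely $X\to Y$, but only with the wrong sign.

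A qualitative part of the answer goes back to Bonet [4], whose calculus for causal irrelevance has an axiom for parallel mediators and associates a path with each failure of irrelevance. This leaves open how much of an effect one path must show, which paths are needed, and which causal notions survive the restriction to a path. We obtain the following results for recursive models with finite domains.

- We prove a path rule. In each context, the total effect is a signed sum of single-path effects, with paths and signs that depend only on the graph. We compute the net multiplicity of each path and show that paths of net multiplicity zero can be indispensable (Theorems 3.2 and 3.4).

- We find the exact worst-case ratio between a total effect and the largest effect obtainable when all free mediators lie on one path (Theorem 3.5).

- We show that, for bounded in-degree and domain size, causal irrelevance to one variable is decidable in time singly exponential in the depth. Under the Exponential Time Hypothesis (ETH), cause and weak cause need doubly exponential time (Theorems 4.2 and 4.3). Bounds on depth are among the open issues raised in [6].

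- We characterize the graphs on which one path suffices for signs, for weak causes, and for average effects under independent errors (Theorems 5.1, 5.2, and 6.1). Two conditions account for all three cases, and weak causes need exactly their conjunction.

Section 2 fixes notation, and Section 3 proves the path rule. Sections 4–6 treat causality between variables, event causality, and probabilistic causality. Section 7 discusses related work. The longer constructions are in Appendices A–C.

## 2 Preliminaries

### 2.1 Causal models

We use the notation of [6]. A causal model $M=(U,V,F)$ has exogenous variables $U$, endogenous variables $V$, and a function $F_A$ of the parents of each $A\in V$. A function may ignore some parents. All domains $D(A)$ are finite and nonempty. The causal graph $G$ on $V$ has an edge to each variable from each of its endogenous parents, and is always acyclic. Its *depth* is the number of edges on a longest directed path.

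The value of $Y$ in the context $u\in D(U)$ under a setting $s$ of some variables is $Y_s(u)$. We often use *composition*: if $W_s(u)=w$, then $Y_{sw}(u)=Y_s(u)$. For complexity results, domains are enumerated and functions are computable in polynomial time, as in [6].

### 2.2 Experiments

Write $A\prec B$ if $G$ has a directed path from $A$ to $B\neq A$. A *chain* is a set of pairwise comparable variables. Fix variables $X\prec Y$. A *mediator* is a variable $A$ with $X\prec A\prec Y$. We identify a directed $X$–$Y$ path with its set of inner variables.

An *experiment* $(S,w)$ consists of a set $S\subseteq V\setminus\{X,Y\}$ of *free* variables and a value $w$ for $V\setminus(S\cup\{X,Y\})$. Given a context $u$, values $x,x'\in D(X)$, and a *score* $g\colon D(Y)\to\mathbb R$, its *effect* is

$$\Delta(S,w)=g(Y_{xw}(u))-g(Y_{x'w}(u)).$$

The *total effect* $\Delta_{\rm tot}$ is the effect for $S=V\setminus\{X,Y\}$. An experiment is a *path experiment* if $S$ is an $X$–$Y$ path. It is *serial* if $S$ is a chain of mediators, that is, a subset of an $X$–$Y$ path.

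### 2.3 Channel models

Several counterexamples use the following construction. Take $X$–$Y$ paths $\rho_1,\dots,\rho_r$. Let $X$ be binary with $F_X=1$, and let $x=1$ and $x'=0$. Each mediator has one bit for every $\rho_j$ through it, which copies the corresponding bit of its predecessor on $\rho_j$, starting from $X$. The variable $Y$ is a function of the arriving bits $b_1,\dots,b_r$. All other variables have one-element domains.

In an experiment $(S,w)$, the bit $b_j$ equals $X$ if $\rho_j\subseteq S$. Otherwise, it is a constant determined by $w$.

## 3 Decomposition of Effects

### 3.1 Definitions

Assign an integer $m(e)$ to each edge $e$ of $G$ by requiring, for every edge $A\to B$, that

$$\sum_{\sigma}\ \prod_{e\in\sigma}m(e)=1, \tag{1}$$

where $\sigma$ ranges over all directed paths from $A$ to $B$, including the edge itself. This determines $m$ by induction on the length of a longest such path. The *coefficient* of an $X$–$Y$ path $\pi$ is $c_\pi=\prod_{e\in\pi}m(e)$. In Example 1.1, the paths through $A$ and $B$ have coefficient $1$, and the edge $X\to Y$ has coefficient $-1$.

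### 3.2 Results

The first lemma gives two ways of removing free variables. Part (b) is a numerical form of Bonet's linearity axiom [4, A8], whose soundness proof passes through the same intermediate worlds.

**Lemma 3.1** *Let $(S,w)$ be an experiment.*

*(a) (Pruning) If $A\in S$ lies on no $X$–$Y$ path contained in $S$, and $a=A_{xw}(u)$, then $\Delta(S,w)=\Delta(S\setminus\{A\},wa)$.*

*(b) (Splitting) Let $S$ consist of mediators. Let $A,B\subseteq S$ be disjoint sets such that the subgraph induced by $S$ has no directed path from either to the other. With $a=A_{xw}(u)$ and $b=B_{x'w}(u)$,*

$$\Delta(S,w)=\Delta(S\setminus A,\,wa)-\Delta(S\setminus(A\cup B),\,wab)+\Delta(S\setminus B,\,wb).$$

**Proof.** (a) Once $w$ is imposed, either $X$ has no path to $A$, or $A$ has no path to $Y$. In the first case, $A_{x'w}(u)=a$, and composition applies. In the second, the value of $A$ does not affect $Y$.

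(b) We omit $u$. Composition gives $Y_{xwa}=Y_{xw}$ and $Y_{x'wb}=Y_{x'w}$. Fixing $A$ does not affect $B$, so $B_{x'wa}=b$, and hence $Y_{x'wa}=Y_{x'wab}$. Symmetrically, $Y_{xwb}=Y_{xwab}$. Thus four of the six scores on the right cancel, and the other two give $\Delta(S,w)$. $\Box$

Repeated use of the lemma leaves only paths.

**Theorem 3.2 (Path Rule)** *For every $G$, $X$, and $Y$, there are $X$–$Y$ paths $\pi_1,\dots,\pi_N$ and signs $\varepsilon_1,\dots,\varepsilon_N\in\{-1,1\}$ with the following property. For every model with graph $G$ and all $u,x,x'$, there are settings $w_1,\dots,w_N$ such that, for every score,*

$$\Delta_{\rm tot}=\sum_{i=1}^N\varepsilon_i\,\Delta(\pi_i,w_i).$$

*(a) With $n$ mediators, one can achieve $N\le3^n$. With in-degree at most $k$ and depth $h$, one can achieve $N\le(11k)^h$.*

*(b) Every list of paths and signs with this property satisfies $\sum_{i:\,\pi_i=\pi}\varepsilon_i=c_\pi$ for all $\pi$.*

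**Proof.** (a) Prune all non-mediators. Then prune whenever possible, and otherwise split on two free variables that are not joined by a directed path inside the free set. These choices depend only on $G$ and the free set. Each step reduces the free set and produces at most three terms, so a set of $r$ mediators yields at most $3^r$ terms.

When no step applies, the free set is totally ordered by reachability inside itself, and each member lies on an $X$–$Y$ path inside it. Hence it is an $X$–$Y$ path, or it is empty and $X$ is not a parent of $Y$. In the latter case, the term is zero and is dropped. The bound in terms of depth is proved in Appendix A.

(b) For a path $\rho$, take the channel model with the single channel $\rho$ and $Y=b_1$. It gives $\sum_{i:\,\rho\subseteq\pi_i}\varepsilon_i=1$. These equations, one for each $\rho$, are triangular with respect to inclusion, so they determine the net multiplicities. The paths containing $\rho$ arise by independently replacing each edge of $\rho$ with a path between its ends. By (1), the numbers $c_\pi$ therefore solve the equations. $\Box$

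Part (b) is Möbius inversion [14] on the paths ordered by inclusion. It implies $N\ge\sum_\pi|c_\pi|$. For $h-1$ layers of $k$ mediators, with all edges between consecutive layers and no others, this sum is $k^{h-1}$.

**Remark 3.3** In a linear model with the identity score, $\Delta(\pi,w)$ does not depend on $w$. The terms can then be collected into $\Delta_{\rm tot}=\sum_\pi c_\pi\Delta(\pi)$. If no edge bypasses a longer path, all coefficients are $1$, and this is Wright's rule [17].

In particular, paths of coefficient zero never need to be tested in a linear model. The next theorem shows that this fails in general, however the settings are chosen. Terms of opposite sign on the same path are therefore unavoidable. The proof is in Appendix A.

**Theorem 3.4** *There is a model with binary $X$ and $Y$ in which $\Delta_{\rm tot}\ne0$, but $\Delta(\pi,w)=0$ for every path $\pi$ with $c_\pi\neq0$ and every $w$.*

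For serial experiments, we can determine the worst case exactly. Define

$$\gamma(n)=\begin{cases}3^{n/2}&\text{for even }n,\\ 1&\text{for }n=1,\\ 5\cdot3^{(n-3)/2}&\text{for odd }n\ge3.\end{cases}$$

The upper bound uses a branching argument in the style of Moon and Moser [12].

**Theorem 3.5** *With $n$ mediators, the total effect is a signed sum of at most $\gamma(n)$ effects of serial experiments. Hence some serial experiment satisfies $|\Delta(S,w)|\ge|\Delta_{\rm tot}|/\gamma(n)$. For every $n$, there is a model with $n$ mediators in which $\Delta_{\rm tot}=\gamma(n)$ and every serial experiment has effect $\pm1$.*

**Proof.** Prune all non-mediators. For a set $S$ of mediators, let $\nu(S)$ count the members of $S$ that are incomparable with some member of $S$. We show by induction on $|S|$ that $\gamma(\nu(S))$ terms suffice for $\Delta(S,w)$. If $\nu=\nu(S)$ is zero, the experiment is already serial.

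Otherwise, choose $A\in S$ that is incomparable with the largest number $d$ of members of $S$, and let $B$ be the set of these members. Split on $\{A\}$ and $B$. The three resulting sets have $\nu$-values at most $\nu-1$, $\nu-1-d$, and $\nu-1-d$. For the last bound, note that $A$ is comparable with every other member of $S\setminus B$. If $d=1$, the first bound improves to $\nu-2$, since $A$ is the only member incomparable with the element of $B$.

As $\gamma$ is nondecreasing, it suffices to check

$$3\gamma(\nu-2)\le\gamma(\nu)\quad(\nu\ge2),\qquad \gamma(\nu-1)+2\gamma(\nu-3)\le\gamma(\nu)\quad(\nu\ge3).$$

The first is an equality, except for $3\le5$ at $\nu=3$. The second is an equality for odd $\nu$, reads $7\le9$ at $\nu=4$, and reduces to $25\le27$ for even $\nu\ge6$.

For tightness, divide the mediators into layers $L_1,\dots,L_q$ of size two, except for one layer of size three if $n\ge3$ is odd, or of size one if $n=1$. The parents of a mediator are $X$ and all earlier layers, and the parents of $Y$ are $X$ and all mediators. Define linear expressions

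$$E_0=X,\qquad E_j=2\sum_{A\in L_j}A-E_{j-1}.$$

Each $A\in L_j$ has the equation $A=E_{j-1}$, and $Y=E_q$. Let $D(X)=\{0,1\}$, and let each further domain be the finite range of its equation. Take $x=1$, $x'=0$, and the identity score.

If $r_j$ variables of $L_j$ are free, the change in $E_j$ is $2r_j-1$ times the change in $E_{j-1}$. So the effect is $\prod_j(2r_j-1)$. This is $\gamma(n)$ when all mediators are free, and $\pm1$ when every $r_j\le1$. $\Box$

## 4 Causality between Variables

### 4.1 Definitions

In this section, $X,Y,Z\subseteq V$ are disjoint sets with $X,Y\neq\emptyset$. Following [6, 8], $X$ is *causally irrelevant* to $Y$ given $Z$ if $Y_{xzw}(u)=Y_{x'zw}(u)$ for all $W\subseteq V\setminus(X\cup Y\cup Z)$ and all $u,x,x',z,w$. The set $X$ is a *cause* of $Y$ if $Y_x(u)\ne Y_{x'}(u)$ for some $u,x,x'$. Weak causes are recalled in Section 5.1.

### 4.2 Results

Table 1 lists the results for binary models with at most four parents per variable. The upper bound holds for any fixed bounds on in-degree and domain size.

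Table 1: Complexity at Logarithmic Depth

| Problem | Complexity |
|---|---|
| causal irrelevance, with logarithmically many variables in $Y$ | polynomial |
| causal irrelevance, with arbitrary $Y$ | co-NP-complete |
| cause, with singletons $X$ and $Y$ | NP-complete |
| weak cause of a primitive event | NP-complete |

We first derive a small witness for relevance. The statement is close to Bonet's theorem on fragments [4, Theorem 5]. The form below leaves all of $Y$ free, as the definition requires.

**Lemma 4.1** *$X$ is not causally irrelevant to $Y$ given $Z$ iff there are*

- *a directed path from some $X_0\in X$ to a member of $Y$, whose set $\pi$ of inner variables avoids $X\cup Y\cup Z$, and*
- *a context $u$, values $x_0,x_0'\in D(X_0)$, and a value $w$ for $V\setminus(\{X_0\}\cup\pi\cup Y)$,*

*such that $Y_{x_0w}(u)\neq Y_{x_0'w}(u)$.*

**Proof.** The condition clearly refutes irrelevance. Conversely, take a violation of irrelevance and change $X$ one variable at a time. This gives $X_0$ and a setting $s$ of $Z\cup W\cup(X\setminus\{X_0\})$ such that $y=Y_{x_0s}(u)$ differs from $Y_{x_0's}(u)$. Let $S=V\setminus(X\cup Y\cup Z\cup W)$.

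Form a model on $X_0$, $S$, and a new binary variable $Y^*$. The equations for $S$ are those of $M$, with $s$ and $y$ substituted. The parents of $Y^*$ are the variables in $S\cup\{X_0\}$ that are parents of members of $Y$. Its value is $1$ iff the functions of $Y$, with $s$ and $y$ substituted, return $y$.

For each setting $p$ of $X_0$ and part of $S$, we have $Y^*_p(u)=1$ iff $Y_{ps}(u)=y$. Indeed, both say that the solution of $M$ under $psy$ satisfies the equations of $Y$. Thus $X_0$ has a nonzero total effect on $Y^*$, and by Theorem 3.2 so does some path experiment. In the corresponding experiment in $M$, exactly one of the two values of $Y$ equals $y$. $\Box$

With in-degree $k$ and depth $h$, one variable may have about $k^h$ ancestors, so trying all their settings takes doubly exponential time. The lemma removes one exponential.

**Theorem 4.2** *Suppose that $M$ has depth $h$, at most $k$ parents per variable (counting exogenous ones), and domains of size at most $d$. Let $t=|Y|$. Then causal irrelevance of $X$ to $Y$ given $Z$ is decidable in time $(k+1)^h\,d^{\,k(h+t)+2}\cdot\mathrm{poly}(|M|)$.*

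**Proof.** At most $t(k+1)^h$ directed paths end in $Y$. For each path as in Lemma 4.1, the outcome depends only on $x_0$, $x_0'$, and the values of the parents of $\pi\cup Y$ outside $\pi\cup Y\cup\{X_0\}$. There are at most $k(h+t)$ such parents. Try all values. $\Box$

The next theorem shows that neither exponent can be improved, and that the algorithm does not extend to causes or weak causes. For weak causes, the proof uses Example 1.1 as a gate that requires two processes to be active at once. See Appendix B.

**Theorem 4.3** *Consider binary models with at most four parents per variable, and singleton $X$.*

*(a) Causal irrelevance is co-NP-complete at depth $O(\log|V|)$. Under ETH, it has no $2^{o(t)}\mathrm{poly}(|M|)$ algorithm at that depth, and no $2^{o(h)}\mathrm{poly}(|M|)$ algorithm for $t=1$.*

*(b) Deciding whether $X$ is a cause of a single variable, and whether $X=x$ is a weak cause of a primitive event, are NP-complete at depth $O(\log|V|)$. Under ETH, neither has a $2^{2^{o(h)}}\mathrm{poly}(|M|)$ algorithm.*

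## 5 Event Causality

### 5.1 Definitions

Let $X\prec Y$ again be single variables. As in [6, 9], $X=x$ is a *weak cause* of $Y=y$ under $u$ if the following hold.

**AC1.** $X(u)=x$ and $Y(u)=y$.

**AC2.** There are $W\subseteq V\setminus\{X\}$, $w\in D(W)$, and $\bar x\in D(X)$ such that

- (a) $Y_{\bar xw}(u)\ne y$, and
- (b) $Y_{xw\hat z}(u)=y$ for all $\hat Z\subseteq V\setminus(W\cup\{X\})$, where $\hat z=\hat Z(u)$.

We call $(W,w,\bar x)$ a *witness*, and say that $\hat Z$ is *reset* in (b). Necessarily $Y\notin W$. A witness is *serial* if $V\setminus(W\cup\{X,Y\})$ is a chain of mediators.

The *mediator graph* $G_0$ is the subgraph induced by $X$, $Y$, and the mediators. A *model over* $G_0$ is any model with this mediator graph; its domains and its non-mediators are arbitrary. We use two conditions, both testable in polynomial time.

**G1.** For each edge $A\to B$ of $G_0$, the mediators $C$ with $A\prec C\prec B$ form a chain.

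**G2.** For each mediator $A$, the mediators $C$ with $A\prec C$ form a chain.

### 5.2 Results

Table 2 summarizes the characterizations, including the one in Section 6.

Table 2: Mediator Graphs on Which Serial Experiments Always Suffice

| Property to be exhibited | Condition |
|---|---|
| nonzero effect in a given context | none |
| sign of the effect in a given context | G1 |
| weak cause of $Y=y$ | G1 and G2 |
| nonzero average effect, with independent errors | G2 |

Under G1, the path rule needs no negative terms. The idea is to unfold the graph into a tree and switch its leaves from $x$ to $x'$ one at a time. Condition G1 makes each switch an ordinary intervention.

**Theorem 5.1** *(a) Let $G_0$ satisfy G1, and let $\pi_1,\dots,\pi_N$ be its inclusion-maximal $X$–$Y$ paths. For every model over $G_0$ and all $u,x,x'$, there are settings $w_i$ with $\Delta_{\rm tot}=\sum_i\Delta(\pi_i,w_i)$ for every score. In particular, a positive total effect implies a positive path effect.*

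*(b) If G1 fails, there is a model over $G_0$ with binary $Y$ such that $Y_x(u)=1$ and $Y_{x'}(u)=0$, but $Y_{xw}(u)\le Y_{x'w}(u)$ in every serial experiment.*

**Proof.** (a) Prune the non-mediators, and treat them and $u$ as constants. Let $H$ be the transitive reduction of $G_0$. Its $X$–$Y$ paths are $\pi_1,\dots,\pi_N$. By G1, each edge $A\to B$ of $G_0$ corresponds to a unique path $\sigma(A,B)$ in $H$.

A *tail* is a path in $H$ ending at $Y$, possibly of length zero. For $0\le i\le N$, we give each tail a value.

- Let $v_i(\pi_j)=x'$ for $j\le i$, and $v_i(\pi_j)=x$ for $j>i$.
- For a tail $\tau$ starting at $B\ne X$, obtain $v_i(\tau)$ by applying $F_B$ to the values $v_i(\sigma(A,B)\tau)$, for the parents $A$ of $B$ in $G_0$.

On the trivial tail, $v_0(Y)=Y_x(u)$ and $v_N(Y)=Y_{x'}(u)$. Moreover, $v_{i-1}$ and $v_i$ agree on every tail that is not a final segment of $\pi_i$.

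Fix $i$. For $B$ on $\pi_i$, including its ends, let $\tau_B$ be the final segment starting at $B$. If a mediator $A\notin\pi_i$ has a child $B$ on this path, put

$$w_i(A)=v_i(\sigma(A,B)\tau_B)=v_{i-1}(\sigma(A,B)\tau_B).$$

This does not depend on the child. Indeed, if $B\prec B'$ are two such children, then $\sigma(A,B)$ followed by the segment of $\pi_i$ from $B$ to $B'$ must be $\sigma(A,B')$. Fix the other mediators off $\pi_i$ arbitrarily.

If a parent $A$ of $B$ is itself on the path, uniqueness gives $\sigma(A,B)\tau_B=\tau_A$. By induction along $\pi_i$, each $B$ on it has the value $v_{i-1}(\tau_B)$ under $xw_i$, and $v_i(\tau_B)$ under $x'w_i$. Hence $\Delta(\pi_i,w_i)=g(v_{i-1}(Y))-g(v_i(Y))$, and the sum telescopes.

(b) Let incomparable mediators $Q_1,Q_2$ lie between the ends of an edge $e$ of $G_0$. Take an $X$–$Y$ path $\rho_0$ through $e$. Obtain $\rho_j$, for $j=1,2$, by replacing $e$ with a path through $Q_j$. In the channel model on these three paths, let $Y=1$ iff $2b_1+2b_2-3b_0>0$. Then $Y_1(u)=1$ and $Y_0(u)=0$.

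A serial experiment frees at most one of $\rho_1,\rho_2$, and if it frees one, it also frees $\rho_0$. So raising $X$ changes the linear form by $0$, $-1$, or $-3$. $\Box$

For weak causes, the resets in AC2 (b) create a second obstacle, which G2 excludes. The positive direction applies the case distinction of the Splitting Theorem [6, Theorem 4.7] to mediators.

**Theorem 5.2** *The following are equivalent for a mediator graph $G_0$.*

*(i) G1 and G2 hold.*

*(ii) In every model over $G_0$ and every context, every weak cause $X=x$ of an event $Y=y$ has a serial witness.*

**Proof.** Assume (i), and take a witness $(W,w,\bar x)$. Add to $W$ all variables other than $X$ that are not descendants of $X$, at their values under $xw$. These values are unaffected by $X$ and by resets of descendants of $X$, so AC2 is preserved. Add to $W$ all remaining variables other than $X$ and $Y$ that are not ancestors of $Y$, at arbitrary values. Now the free set $S=V\setminus(W\cup\{X,Y\})$ consists of mediators. Among witnesses with this property, choose one with $S$ minimal.

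Suppose that $S$ is not a chain. Let $I$ consist of the members of $S$ that are incomparable with some member of $S$, and let $R=S\setminus I$. Take an incomparable pair in $I$. A member of $R$ is comparable with both, so it precedes both or follows both, and G2 excludes the former. Thus every member of $R\cup\{Y\}$ follows all of $I$. By G1, none of them has $X$ as a parent.

Choose a maximal $A_0\in I$. Let $A$ consist of $A_0$ and its ancestors in $I$, and let $B=I\setminus A$, which is nonempty. No member of $B$ precedes a member of $A$. If a member of $A$ preceded some $C\in B$, then $C$ would be comparable with $A_0$ by G2. Maximality would then give $C\in A$, a contradiction.

Consequently, under $w$, the value of $A$ depends only on $X$ and on resets within $A$, and likewise for $B$. The value of $Y$ depends only on the values of $A$ and $B$ and on resets within $R\cup\{Y\}$.

Let $\mathcal A$ and $\mathcal B$ be the sets of values that $A$ and $B$ take under $xw$ and arbitrary resets. By AC2 (b), $Y=y$ for all $a\in\mathcal A$, all $b\in\mathcal B$, and all resets within $R\cup\{Y\}$. Put $\bar b=B_{\bar xw}(u)$. There are two cases.

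(1) With $B$ at $\bar b$, we have $Y=y$ for all $a\in\mathcal A$ and all resets within $R\cup\{Y\}$. Add $B$ to $W$ with the value $\bar b$. Then AC2 (a) holds by composition, and AC2 (b) holds by the case assumption.

(2) With $B$ at $\bar b$, we have $Y\ne y$ for some $a\in\mathcal A$ and some reset set $\hat R$. By AC1, $Y\notin\hat R$. Add $A$ to $W$ with the value $a$, and add $\hat R$ with its actual value. Under $\bar x$, the set $B$ still takes the value $\bar b$, so AC2 (a) holds. Under $x$ and any resets, $B$ takes a value in $\mathcal B$, so AC2 (b) holds.

Both cases contradict the minimality of $S$. This proves (ii).

If G1 fails, take the model of Theorem 5.1 (b). There $X=1$ is a weak cause of $Y=1$ with $W=\emptyset$, since all resets are vacuous. No serial witness exists, by that theorem. The construction for a failure of G2 is in Appendix C. $\Box$

## 6 Probabilistic Causality

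### 6.1 Definitions

A probabilistic causal model $(M,P)$ has *independent errors* if each exogenous variable has at most one child and the exogenous variables are mutually independent under $P$. We call the exogenous parents of a variable its *errors*.

The *average effect* of an experiment is the expectation of $\Delta(S,w)$ over $u$, with $w$ held constant. In the terminology of [6, 8], $X$ is probabilistically causally irrelevant to $Y$ given $\emptyset$ iff the average total effect is zero for all $x,x'$ and all scores.

### 6.2 Results

The settings in Theorem 3.2 depend on $u$, so averaging that identity does not give average effects of experiments. Condition G2 says exactly when a nonzero average effect must still appear on one path.

**Theorem 6.1** *(a) Let $G_0$ satisfy G2. In every model over $G_0$ with independent errors, if the average total effect is nonzero, then so is the average effect of some path experiment.*

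*(b) If G2 fails, there is a model over $G_0$ with independent errors such that $Y_x(u)=x$ for all $x$ and $u$, but the distribution of $Y$ does not depend on $X$ in any serial experiment.*

**Proof.** (a) The non-descendants of $X$, other than $X$, are functions of their own errors. Once they are fixed, $Y$ does not depend on those errors. So the average total effect is a weighted mean of average effects with these variables fixed. The other non-mediators, apart from $X$ and $Y$, do not affect $Y$ and can be fixed arbitrarily. Hence some experiment that frees exactly the mediators has a nonzero average effect.

Call a set of mediators *closed* if it contains all mediators that follow any of its members. Choose an experiment $(S,w)$ with nonzero average effect and $S$ minimal among closed sets. A $\prec$-minimal member of $S$ is a function of $X$, $w$, and its own errors. Removing it leaves a closed set, and fixing it makes $Y$ independent of those errors.

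Suppose that $S$ has two minimal members. Apply Lemma 3.1 (b) to them and take expectations. By independence, each of the three terms is a weighted mean of average effects with a smaller closed free set. All three vanish, a contradiction. The same argument with Lemma 3.1 (a) excludes a minimal member that is not a child of $X$.

If $S$ is empty, then $X$ must be a parent of $Y$, and we have a path experiment. Otherwise, $S$ consists of one child of $X$ and all mediators following it. By G2, it is a chain. Since it is closed, consecutive members are adjacent and the last is a parent of $Y$. So $S$ is a path.

(b) Let a mediator $C$ precede incomparable mediators $Q_1,Q_2$. Choose $X$–$Y$ paths $\rho_1\ni Q_1$ and $\rho_2\ni Q_2$ that pass through $C$ and agree up to it. The variables before $C$ copy the bit $X$. The variable $C$ has a uniform error bit $U_C$, and outputs $(b\oplus U_C,\,U_C)$ when it receives $b$. The two components are copied along $\rho_1$ and $\rho_2$, respectively, and $Y$ is their sum modulo $2$. Thus $Y_x(u)=x$.

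If an experiment does not free all of $\rho_1$, then $Y$ does not depend on $X$. If a serial experiment frees $\rho_1$, then it fixes $Q_2$. In that case, $Y$ is $X\oplus U_C$ plus a constant, which is uniform for both values of $X$. $\Box$

## 7 Discussion and Conclusion

### 7.1 Summary

Splitting a process differs from splitting a cause in that it produces a third term, with a negative sign. That term is harmless if we only ask whether an effect exists, which is why causal irrelevance is tractable in shallow bounded models with small domains and few targets. For signs, weak causes, and averages, conditions G1 and G2 describe exactly when one path is enough.

### 7.2 Related work

The closest earlier work is Bonet's [4]. His linearity axiom is the zero/nonzero counterpart of Lemma 3.1 (b), and his fragments anticipate Lemma 4.1. We do not claim the qualitative idea of a path witness as new. That paper concerns axiomatization, and does not address magnitudes, signs, weak causes, averages, or the complexity of checking a given model.

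Nonlinear path analysis is usually based on nested counterfactuals [3, 13, 18], in which a variable may pass different values to different children. Every term in Theorem 3.2 is instead an ordinary intervention. The fixed values depend on the context, so the theorem is not an identification result. Eberhardt [5] discusses related probabilistic examples of causal relations that escape interventions.

Later complexity work on actual causes treats the updated Halpern–Pearl definition [1] and tractable graph decompositions [7]. Theorem 4.2 concerns causal irrelevance and needs no bound on the width of the graph.

Theorem 3.4 resembles the failure of the non-cancelling intersections conjecture of Amarilli, Monet, and Suciu [2], established by Wilhelm [15]. In both cases, terms that cancel algebraically cannot be avoided constructively. Our example uses the fact that paths are not closed under intersection, and does not rely on those results.

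### 7.3 Applications of results

Theorem 3.5 gives an optimal robust test: if every serial effect in a context has magnitude at most $\epsilon$, then the total effect there has magnitude at most $\gamma(n)\epsilon$. With bounded in-degree and logarithmic depth, Theorem 3.2 shows that some path displays an inverse-polynomial fraction of the total effect. Theorem 5.2 identifies the graphs on which a search for Halpern–Pearl witnesses may always be confined to subsets of single paths.

### 7.4 Open issues

We have not determined the least number of terms for each individual graph. For path experiments, as opposed to serial ones, the worst case is only shown to lie between $\gamma(n)$ and $3^n$. The counterexamples for Theorem 5.2 may use non-binary variables, so the corresponding characterization for binary models remains open.

## A Appendix: Proofs for Section 3

**Proof of Theorem 3.2 (continued).** Fix a topological order and prune the non-mediators. We maintain the free set in the form $C\cup R$, where $C$ is a chain and every member of $R$ precedes every member of $C$. Initially, $C$ is empty.

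While $R\neq\emptyset$, let $A$ be its last member in the topological order. If $A$ has no child in $C\cup\{Y\}$, prune it. Otherwise, let $R'$ be the set of ancestors of $A$ in $R$. Split on $\{A\}$ and $R\setminus(R'\cup\{A\})$; Lemma 3.1 (b) also holds when the latter set is empty. The three branches continue with

$$(C,\ R\setminus\{A\}),\qquad (C,\ R'),\qquad (C\cup\{A\},\ R').$$

At a leaf of this recursion, let $T$ be the set of variables at which the second or third branch was taken. The final chain $C\subseteq T$ records the third branches, so $(T,C)$ determines the leaf. The set $T$ is a chain of mediators, and hence $|T|\le h-1$. Each member of $T$ has a child in $T\cup\{Y\}$.

There are at most $\binom{kr}{r}\le(ek)^r$ such sets $T$ of size $r$. To see this, search $T\cup\{Y\}$ backwards from $Y$ in breadth-first order, scanning $k$ parent slots per variable. Record the $r$ slots at which a new member of $T$ is found. They lie among the first $kr$ slots and determine $T$.

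Finally, the first part of the proof turns each chain $C$ into at most $3^{|C|}$ path terms. Since $\sum_{C\subseteq T}3^{|C|}=4^{|T|}$, we obtain

$$N\le\sum_{r=0}^{h-1}(4ek)^r\le(11k)^h.\qquad\Box$$

**Proof of Theorem 3.4.** We first define a *gadget of weight* $\omega$ between variables $A$ and $B$. It uses new variables and has no edge $A\to B$.

- For $\omega>0$, it consists of $\omega$ parallel paths of length two.
- For $\omega<0$, put $j=2-\omega$. The gadget has variables $I_1,I_2,J_1,\dots,J_j$, edges from $A$ to all of them, edges from all of them to $B$, and all edges $I_p\to J_q$.

In the second case, (1) gives $m(A\to J_q)=-1$, $m(I_p\to B)=1-j$, and $m=1$ on the other edges. The sum of $\prod m(e)$ over the paths through the gadget is then $2j-j+2(1-j)=\omega$. The same sum is clearly $\omega$ in the first case.

Now take two trees, with edges

$$X\to L,\quad L\to L_1,\quad L\to L_2,\quad X\to L_3$$

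and

$$R_1\to R,\quad R_2\to R,\quad R\to Y,\quad R_3\to Y.$$

Join them by eight edges, called *probes*:

$$o\colon X\to Y,\qquad b\colon L\to R,\qquad l_i\colon L_i\to Y,\qquad r_i\colon X\to R_i\qquad(i=1,2,3).$$

Also join them by the following eight gadgets. The set $T_i$ lists the probes that have both ends on the $X$–$Y$ paths through gadget $i$.

| $i$ | from | to | weight | $T_i$ |
|---|---|---|---|---|
| 1 | $L_1$ | $R$ | $-2$ | $o,b,l_1$ |
| 2 | $L$ | $R_1$ | $-2$ | $o,b,r_1$ |
| 3 | $L_2$ | $R_2$ | $5$ | $o,b,l_2,r_2$ |
| 4 | $L_1$ | $R_3$ | $3$ | $o,l_1,r_3$ |
| 5 | $L_2$ | $R_3$ | $-4$ | $o,l_2,r_3$ |
| 6 | $L_3$ | $R_1$ | $3$ | $o,l_3,r_1$ |
| 7 | $L_3$ | $R_2$ | $-4$ | $o,l_3,r_2$ |
| 8 | $L_3$ | $R_3$ | $2$ | $o,l_3,r_3$ |

Two facts can be read from the table. For each probe, the weights of the rows containing it sum to $1$. Also, every $T_i$ contains $o$, and no $T_i$ contains another.

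Each path from the first tree to the second uses exactly one probe or one gadget, and tree edges have $m=1$. The first fact, together with induction in (1), gives $m=0$ on every probe. So every path with $c_\pi\ne0$ passes through a gadget.

Each probe lies on a unique $X$–$Y$ path. Take the channel model on these eight paths, and let $T$ be the set of probes whose arriving bit is $1$. Define

$$Y=1\quad\text{iff}\quad T\in\{\emptyset,T_1,\dots,T_8\}.$$

With all mediators free, $X=0$ gives $T=\emptyset$ and $Y=1$, while $X=1$ gives all eight probes and $Y=0$. So the total effect is nonzero.

A path experiment through gadget $i$ frees exactly the channels in $T_i$. Thus $T=T'$ under $X=0$ and $T=T'\cup T_i$ under $X=1$, for some $T'$ disjoint from $T_i$. If $T'=\emptyset$, both outcomes are $1$. Otherwise both are $0$, since $T'$ is nonempty and lacks $o$, while $T'\cup T_i$ properly contains $T_i$. $\Box$

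## B Appendix: Proofs for Section 4

**Proof of Theorem 4.3.** Membership in co-NP and NP is shown in [6, Theorems 3.2, 3.3, and 4.6].

Let $\psi=\psi_1\wedge\dots\wedge\psi_q$ be a 3CNF. By repeating clauses, assume that $q\ge2$ is a power of two. Under ETH, satisfiability cannot be decided in time $2^{o(q)}$ [11]. In all models below, $F_X=1$.

(a) These reductions adapt those of [6, Theorem 3.2]. The atoms are exogenous, and $Z=\emptyset$.

For the first, introduce variables with equations $K_j=\psi_j$. Compute their conjunction by a complete binary tree, and add a variable equal to the conjunction of its root with $X$. Let $Y=V\setminus\{X\}$. Then irrelevance fails iff $\psi$ is satisfiable, with $t=2q$ and $h=\log_2q+1$.

For the second, let $D_1=X\wedge\psi_1$ and $D_j=D_{j-1}\wedge\psi_j$, and let $Y=\{D_q\}$. Fixing any $D_j$ with $j<q$ disconnects $X$ from $Y$. So irrelevance again fails iff $\psi$ is satisfiable, now with $t=1$ and $h=q$.

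(b) Let $K_j=X\vee\neg\psi_j$ be the leaves of a complete binary tree with root $Y$. Each inner node has $X$ as an additional parent. It computes the conjunction of its two tree inputs if $X=1$, and their disjunction if $X=0$. The depth is $\log_2q+1$.

If the atoms are exogenous, then $Y_1(u)=1$, and $Y_0(u)$ is the value of $\neg\psi$. So $X$ is a cause of $Y$ iff $\psi$ is satisfiable.

For weak causes, make the atoms endogenous with constant functions. All tree variables have the actual value $1$, so AC1 holds for $X=1$ and $Y=1$. If $\psi$ is satisfiable, fix the atoms at a satisfying assignment. All tree variables are then $0$ under $X=0$, and are $1$ under $X=1$ and any resets. This is a witness.

Conversely, take any witness, necessarily with $\bar x=0$. Call a tree variable *active* if it is $1$ under $X=1$ and $w$, and $0$ under $X=0$ and $w$. The root is active, and no active variable is in $W$. Both tree inputs of an active inner node are active, since their conjunction is $1$ in the first world and their disjunction is $0$ in the second. Hence every $K_j$ is active, and the atoms in the second world satisfy $\psi$.

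The ETH bounds follow from the stated values of $h$ and $t$. $\Box$

## C Appendix: Proofs for Section 5

**Proof of Theorem 5.2 (continued).** Suppose that G2 fails. Choose $C$, $Q_1$, $Q_2$, $\rho_1$, and $\rho_2$ as in the proof of Theorem 6.1 (b). Add a binary non-mediator $K$ with $F_K=0$, as a parent of $C$ and of all later mediators on the two paths. Define the model as follows.

- $X$ is binary with $F_X=1$, and the variables before $C$ on the paths copy $X$.
- $C$ copies its predecessor if $K=1$, and has the value $2$ if $K=0$.
- Each later mediator has one component in $\{0,1,2,\top\}$ for each $\rho_j$ through it. This component copies the corresponding value of its predecessor if $K=1$, and is $\top$ if $K=0$.
- $Y=1$ iff one of the two arriving components is $\top$, or they are equal and nonzero.

All remaining variables have one-element domains. In the actual world, $C=2$, all later components are $\top$, and $Y=1$.

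Fix $K=1$. Under $X=0$, both arriving components are $0$, so $Y=0$. Under $X=1$, both are $1$. Resets before $C$ change nothing. Resetting $C$ sends $2$ along both paths, resetting a later mediator sends $\top$ to $Y$, and resetting $Y$ gives $1$. Thus $Y=1$ under all resets, and $X=1$ is a weak cause of $Y=1$.

Suppose that there is a serial witness. It fixes $Q_1$ or $Q_2$, and by symmetry we may assume that it fixes $Q_2$. The second component then arrives with a value $\beta$ that depends neither on $X$ nor on a reset of $C$. Since $Y$ must depend on $X$, the witness has $K=1$ and frees all of $\rho_1$.

By AC2 (a), $\beta\ne\top$. By AC2 (b) with no resets, $\beta=1$. Resetting $C$ now makes the arriving components $2$ and $1$, so $Y=0$. This contradicts AC2 (b). $\Box$
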